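\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cg}[1]{\mathcal{#1}}
\newcommand{\tr}{^{\prime}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}_\pi}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Smoothness of marginal and context specific independence models over the whole parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conditional independence which involves log-linear interactions of an earlier marginal may produce a singular model. Colombi and Forcina proposed to remove the singularities by giving up the independence in some contexts. They verified the required rank condition under complete independence and conjectured that their models are smooth everywhere. We give a criterion which is valid at every positive distribution: the omitted contexts must identify certain hierarchical linear models determined by the earlier marginals. The criterion yields a global parameterization and a globally convergent reconstruction algorithm. It is necessary for such a parameterization to exist and, in a wide class of cases, for the model itself to be smooth. We then settle the conjecture. It is true for the context specific independence models produced by valid replacements, and false for the corresponding log-linear constraints, even with binary variables.
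\end{abstract}
\end{frontmatter}

\section{Introduction}

The usual way to prove that a set of conditional independencies among discrete variables defines a smooth model is to express it by zero constraints on a hierarchical and complete marginal log-linear parameterization \citep{BR02,RBN10,FLM10}. The method fails when a statement needs an interaction which has been used in an earlier marginal, and the model may then have singular points \citep{Drton09}.

\citet{CF14}, CF in the sequel, proposed to define a collection $\cg I$ of such interactions a second time and to drop, in exchange, a collection $\cg H$ of higher order interactions. The independence then becomes context specific in the sense of \citet{Hojs04}; a related binary model appears in \citet{RLL13}. Theorem 1 of CF reduces smoothness to the non singularity of a matrix $Q$ which depends on the distribution. Their Theorem 2 shows that, if $\cg H$ is a \emph{valid replacement} for $\cg I$, then $Q$ is non singular when all the variables are mutually independent. On the basis of simulations, they conjectured in their Section 3.4.2 that the resulting models are smooth at every point. (Numbers of statements in CF refer to the arXiv version of October 2012.)

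As far as we know, the question has remained open. \citet{Evans15} proved the smoothness of many non hierarchical parameterizations in which each interaction occurs once, and \citet{NC20} studied context specific independencies within hierarchical marginal models; see \citet{RB23} for a review. Mappings which combine the mean parameters of one linear space with the canonical parameters of another have been studied by \citet{CGS10}, \citet{MR12} and \citet{MHR19}. They characterize injectivity by signs of minors or of vectors. We borrow from their arguments, but their criteria leave open which replacements and which contexts satisfy them.

In this paper we remove the assumption of complete independence. We introduce a replacement which redefines all the interactions in conflict, for arbitrary earlier marginals. Its matrix $Q$ is symmetric and has a kernel which does not depend on the distribution. The kernel is trivial exactly when the omitted contexts form what we call an \emph{identifying set}, and in that case the parameterization is a global diffeomorphism. Under explicit assumptions on the earlier statements, we also prove that the model itself is singular for every other choice of contexts. This gives the largest number of contexts which can be retained, which may be much larger than valid replacements allow. Finally, a valid replacement gives rise to two models, one defined by context specific independencies and one by all the zero constraints which remain available. We prove the conjecture for the first and disprove it for the second.

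Section 2 fixes the notation and recalls the construction of CF. Section 3 presents the new parameterization and its inversion. Section 4 derives conditions for a model to be smooth, and Section 5 deals with the conjecture.

\section{Notation and preliminary results}

The variable $X_j$, $j=1,\dots,d$, has categories $0,\dots,r_j$, with $r_j\ge1$. We abbreviate a set like $\{1,2,4\}$ to $124$, and write $\cg X_M$ for the set of configurations of $X_M$ and $\cg P(M)$ for the family of non-empty subsets of $M$. All distributions are strictly positive. Under a \emph{product distribution} the variables are mutually independent.

A \emph{smooth parameterization} is a diffeomorphism of the open simplex onto an open subset of a Euclidean space. A model is \emph{smooth} if it is a $C^\infty$ submanifold of the open simplex. It is \emph{singular} at one of its points if it is not even a $C^1$ submanifold in any neighbourhood of that point.

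\subsection{Interactions and contexts}

Fix a marginal $M$ and let $p$ be its distribution. Vectors indexed by $\cg X_M$ are treated as functions, so that products, ratios and logarithms are taken cell by cell. The symbol $\perp$ refers to $\langle f,g\rangle=\sum_x f(x)g(x)$.

For $t\in\cg P(M)$, the columns of $G_t$ are the indicators $\ind\{x_t=z_t\}$, where $z_t$ has no zero entry. For a family $\cg F$, the matrix $G_{\cg F}$ collects the blocks $G_t$, $t\in\cg F$. The constant $\ind$ and the columns of $G_{\cg P(M)}$ form a basis. The log-linear parameters $\eta_{\cg F}$ are the coordinates of $\log p$ on the columns of $G_{\cg F}$, and the mean parameters are $\mu_{\cg F}=G_{\cg F}\tr p$. If $\cg F$ is closed under taking non-empty subsets, then $\spn(\ind,G_{\cg F})$ consists of the sums of functions of $x_m$, $m\in\cg F$, and $\mu_{\cg F}$ is equivalent to the marginals $p_m$, $m\in\cg F$.

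Let $a,b,c$ be disjoint sets with union $M$, where $a$ and $b$ are non-empty. A \emph{context} is an element $y$ of $\cg X_c$. A \emph{statement} requires that $a\ci b\mid X_c=y$ for all $y$ in a set $S$ of \emph{retained} contexts. The contexts in $T=\cg X_c\setminus S$ are \emph{omitted}, and the statement is \emph{unrestricted} if $T=\emptyset$. We also use $S$ and $T$ for the corresponding sets of cells, with indicators $\ind_S$ and $\ind_T$. The statement is equivalent to $\theta_S=0$, where $\theta_S$ collects the log-odds ratios
\[
\theta(x_a,x_b\mid y)=\log\frac{p(x_a,x_b,y)\,p(0,0,y)}{p(x_a,0,y)\,p(0,x_b,y)},
\qquad x_a\ne0,\quad x_b\ne 0,\quad y\in S .
\]
The contrasts which define $\theta_S$ form a basis of the functions which vanish on $T$ and have zero row and column sums in the $\cg X_a\times\cg X_b$ table of each context.

A model is given by a list of statements in marginals $M_1,\dots,M_n$, none of which is contained in an earlier one. For the current marginal $M$, let $\cg V$ be the family of the elements of $\cg P(M)$ contained in an earlier marginal, and $\cg A$ the family of those which meet both $a$ and $b$. We add the subscript $k$ when referring to the $k$th statement.

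\subsection{Mixed parameterizations}

\begin{lemma}\label{le:mixed}
Let $W$ be a linear space of functions on a finite set which contains the constants. For every positive $q$ and every function $\ell$, there is exactly one positive $p$ such that $p-q\perp W$ and $\log p-\ell\in W$. Moreover, for every $\cg F\subseteq\cg P(M)$, the pair $(\mu_{\cg F},\eta_{\cg P(M)\setminus\cg F})$ is a smooth parameterization.
\end{lemma}
\begin{proof}
See \citet[pp.~121--122]{BN78}.
\end{proof}

We need a version with two different spaces. Let $\cg R$ and $\cg I$ be disjoint subfamilies of $\cg P(M)$, let $G_{\cg H}$ be a matrix of the same size as $G_{\cg I}$, and put
\[
W=\spn(\ind,G_{\cg R},G_{\cg I}),\qquad U=\spn(\ind,G_{\cg R},G_{\cg H}).
\]
Let the rows of $C$ be a basis of $U^\perp$. Let $D=\diag(p)$, and let $P$ be the $D$-orthogonal projector on $\spn(\ind,G_{\cg R})$. Define
\begin{equation}\label{eq:xi}
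\lambda=C\log p,\qquad \xi=(\mu_{\cg R\cup\cg I},\lambda),\qquad
Q=G_{\cg I}\tr D(\Id-P)G_{\cg H}.
\end{equation}
The matrix $Q$ is the one denoted by $Q_{\cg I\cg H\mid\cg R}$ in CF. Part (ii) of the next lemma is a form of the sign criterion of \citet[Theorem 3.6]{MR12}, which extends the uniqueness theorem of \citet{Birch63}.

\begin{lemma}\label{le:sign}
Suppose that $(\ind,G_{\cg R},G_{\cg H})$ has full column rank.
\begin{itemize}
\item[(i)] The jacobian of $\xi$ at $p$ is non singular if and only if $Q$ is.
\item[(ii)] If, for every positive $w$, the only $u\in U$ with $wu\perp W$ is $u=0$, then $\xi$ is a smooth parameterization.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Valid replacements}\label{sec:valid}

CF take $\cg I\subseteq\cg A\cap\cg V$ and $\cg R=\cg V\setminus\cg I$. To the elements $t$ of $\cg I$ they assign distinct partners $t\cup h\notin\cg V$, with $h\cap t=\emptyset$, and configurations $z_h$ with no zero entry. Both $h$ and $z_h$ may depend on $t$. The partners form the family $\cg H$, and $G_{\cg H}$ is obtained by multiplying the columns of each $G_t$ by $\ind\{x_h=z_h\}$. Here $\lambda$ can be taken to consist of the log-linear parameters whose columns are not in $G_{\cg R}$ or $G_{\cg H}$.

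\begin{definition}[CF, Definition 3]\label{def:valid}
For $t\in\cg I$ with partner $t\cup h$, and a non-empty family $\cg G$ of maximal elements of $\cg V$, let $s(t,\cg G)=(t\cup h)\cap\bigcap_{m\in\cg G}m$. The replacement is \emph{valid} if:
\begin{itemize}
\item[(a)] for every $t\in\cg I$, the sum of $(-1)^{|\cg G|}$ over the families with $s(t,\cg G)=t$ is not zero;
\item[(b)] for some total order on $\cg I$ which extends inclusion, every $s(t,\cg G)\ne t$ either belongs to $\cg R$ or is an element of $\cg I$ preceding $t$.
\end{itemize}
\end{definition}

Theorem 2 of CF states that, for a valid replacement, $Q$ is non singular at every product distribution. This is the only result of CF on which our proofs rely, and it is used only in Theorem \ref{th:true}(i).

\section{Replacement by omitted contexts}

\subsection{Some examples}

In each of the following models we ask in which contexts the last independence can be retained. The answers are given in Section \ref{sec:nec}.

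\begin{example}[CF, Example 3]\label{ex:a}
The statement $1\ci2\mid3$ is followed by $1\ci2\mid(3,4)$.
\end{example}

\begin{example}[CF, Example 5]\label{ex:b}
The statements $1\ci3\mid4$ and $1\ci2\mid3$ are followed by $1\ci(2,3)\mid(4,5)$.
\end{example}

\begin{example}[CF, Example 6]\label{ex:c}
The statements $1\ci2\mid(3,4)$ and $1\ci2\mid(3,5)$ are followed by $1\ci2\mid(3,4,5)$. The first two are already in conflict, so we restrict the second to $x_5\ne1$. For the third, CF retain the $r_3+1$ contexts with $x_4=x_5=0$.
\end{example}

\begin{example}\label{ex:d}
For $d\ge4$, the statements $1\ci2\mid l$, $l=3,\dots,d$, are followed by $1\ci2\mid(3,\dots,d)$. One context is omitted from $1\ci2\mid l$ for each $l\ge4$.
\end{example}

\subsection{Identifying sets}

For $i\in a$ and $j\in b$, let $\Phi_{ij}$ be the space of functions on $\cg X_c$ spanned by the functions of $y_{m\cap c}$, where $m\in\cg V$ contains both $i$ and $j$. If there is no such $m$, then $\Phi_{ij}=\{0\}$.

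\begin{definition}
A set $T\subseteq\cg X_c$ is \emph{identifying} if, for all $i\in a$ and $j\in b$, the only element of $\Phi_{ij}$ which vanishes on $T$ is $0$.
\end{definition}

In the language of factorial designs, $T$ is a fraction on which each hierarchical linear model $\Phi_{ij}$ is estimable. Checking this requires only the ranks of matrices of zeros and ones.

\begin{lemma}\label{le:ident}
(i) $T$ is identifying if and only if $\diag(\ind_T)G_{\cg A\cap\cg V}$ has full column rank.

(ii) The set
\[
T_0=\bigl\{y\in\cg X_c:\ \{l\in c:y_l\ne0\}\cup\{i,j\}\in\cg V\text{ for some }i\in a,\ j\in b\bigr\}
\]
is identifying. If the non-zero spaces $\Phi_{ij}$ coincide, as they do when $a$ and $b$ are singletons, then no identifying set has fewer elements than $T_0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The new parameterization}

Given $T$, we apply (\ref{eq:xi}) with
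\begin{equation}\label{eq:new}
\cg I=\cg A\cap\cg V,\qquad \cg R=\cg P(M)\setminus\cg A,\qquad G_{\cg H}=\diag(\ind_T)G_{\cg I}.
\end{equation}
This differs from Section \ref{sec:valid} in three ways. Every interaction in conflict is redefined. The set $T$ need not be of the form $\{y_h=z_h\}$. Finally, the marginals $a\cup c$ and $b\cup c$ are treated as if they came before $M$; as no constraint is placed on them, this does not change the model. Note that $\cg V\subseteq\cg R\cup\cg I$.

The space $E=\spn(\ind,G_{\cg R})$ now consists of the functions $\alpha(x_a,y)+\beta(x_b,y)$. It is closed under multiplication by functions of $y$, and therefore
\begin{equation}\label{eq:incl}
\ind_TE\subseteq E,\qquad \ind_SU=\ind_SE\subseteq E,\qquad \ind_TU=\ind_TW\subseteq U.
\end{equation}
The contrasts which define $\theta_S$ are linearly independent and orthogonal to $U$. We include them among the rows of $C$, so that $\theta_S$ is a subvector of $\lambda$.

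\begin{theorem}\label{th:main}
For the replacement (\ref{eq:new}) and every distribution $p$, the matrix $Q$ is symmetric, positive semi-definite and has the same kernel as $G_{\cg H}$. If $T$ is not identifying, $Q$ is singular everywhere. If $T$ is identifying, $Q$ is positive definite everywhere and $\xi$ is a smooth parameterization.
\end{theorem}
\begin{proof}
The matrix $\diag(\ind_T)$ is a $D$-orthogonal projector which maps $E$ into itself, so it commutes with $P$. Hence $\Pi=(\Id-P)\diag(\ind_T)$ is a $D$-orthogonal projector, and
\[
Q=G_{\cg I}\tr D\,\Pi\, G_{\cg I}=(\Pi G_{\cg I})\tr D\,(\Pi G_{\cg I}).
\]
Thus $Q$ is symmetric and positive semi-definite, and $Q\gamma=0$ if and only if $G_{\cg H}\gamma\in E$. The function $G_{\cg H}\gamma$ vanishes whenever $x_a=0$ or $x_b=0$, while every $e\in E$ satisfies
\[
e(x_a,x_b,y)=e(x_a,0,y)+e(0,x_b,y)-e(0,0,y).
\]
So $G_{\cg H}\gamma\in E$ only if $G_{\cg H}\gamma=0$. The claims on $Q$ now follow from Lemma \ref{le:ident}(i).

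Let $T$ be identifying. We have just seen that $(\ind,G_{\cg R},G_{\cg H})$ then has full column rank, so it is enough to check the condition of Lemma \ref{le:sign}(ii). Let $w$ be positive and let $u=e+\ind_Tf$, with $e\in E$ and $f\in\spn(G_{\cg I})$, satisfy $wu\perp W$. Since $\ind_Su\in E\subseteq W$, we have $\sum_Swu^2=0$, so $u$ vanishes on $S$. Since $e+f$ belongs to $W$ and agrees with $u$ on $T$,
\[
0=\langle wu,e+f\rangle=\sum_Twu^2 .
\]
Hence $u=0$.
\end{proof}

The next result shows that no other choice of the remaining parameters can accommodate a set $T$ which is not identifying. It also shows that, for the parameters which matter to the statement, a rank computation at one product distribution decides the question everywhere. The use of products of centred functions is in the spirit of \citet[Theorem 3]{BR02}.

\begin{theorem}\label{th:equiv}
The following are equivalent:
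\begin{itemize}
\item[(i)] $T$ is identifying;
\item[(ii)] $(\mu_{\cg V},\theta_S)$ is a subvector of a smooth parameterization;
\item[(iii)] the jacobian of $(\mu_{\cg V},\theta_S)$ has full row rank at every distribution;
\item[(iv)] this jacobian has full row rank at some product distribution.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{th:main} shows that (i) implies (ii). Clearly (ii) implies (iii), which implies (iv).

Suppose that (i) fails, so that some non-zero $\varphi\in\Phi_{ij}$ vanishes on $T$. Let $\pi$ be any product distribution, let $\chi_i(x_i)$ and $\chi_j(x_j)$ be non-zero functions with mean zero under $\pi$, and put $f=\chi_i\chi_j\varphi$. The function $f$ is not constant and is a sum of functions of $x_m$, $m\in\cg V$. Thus $f=\gamma_0\ind+G_{\cg V}\gamma$ with $\gamma\ne0$.

On the other hand, $\pi f$ vanishes on $T$ and has zero row and column sums in each context. Hence $\langle\pi f,\log p\rangle=\kappa\tr\theta_S$ for a constant vector $\kappa$. At $\pi$, in a direction $\delta$ with $\langle\ind,\delta\rangle=0$, both $\kappa\tr\theta_S$ and $\gamma\tr\mu_{\cg V}$ have derivative $\langle f,\delta\rangle$. So the rows of the jacobian are linearly dependent, and (iv) fails.
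\end{proof}

\subsection{Reconstruction of the distribution}

Let $T$ be identifying and let $(\mu,\lambda)$ be a candidate value of $\xi$ whose component $\mu_{\cg R}$ corresponds to positive marginals $p_{a\cup c}$ and $p_{b\cup c}$. Fix $\ell$ with $C\ell=\lambda$. By Lemma \ref{le:mixed}, for each $y\in S$ there is a unique positive table with margins $p_{a\cup c}(\cdot,y)$ and $p_{b\cup c}(\cdot,y)$ and with the log-odds ratios prescribed by $\lambda$. Let $p^S$ be the function which equals these tables on $S$ and vanishes on $T$.

In terms of $U$ and $W$, the LM algorithm of CF starts from a distribution $q_0$ with $\log q_0-\ell\in U$ and alternates two applications of Lemma \ref{le:mixed}:
\begin{description}
\item[M-step:] $p_\nu$ is the distribution with mean parameters $\mu$ and $\log p_\nu-\log q_\nu\in W$;
\item[L-step:] $q_{\nu+1}$ is the distribution with $q_{\nu+1}-p_\nu\perp U$ and $\log q_{\nu+1}-\ell\in U$.
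\end{description}

\begin{theorem}\label{th:rec}
(i) The value $(\mu,\lambda)$ is attained by a distribution $p^*$ if and only if there is a function $v$, zero on $S$ and positive on $T$, which solves the linear equations
\[
\ind\tr(p^S+v)=1,\qquad G_{\cg R\cup\cg I}\tr(p^S+v)=\mu .
\]
(ii) In that case $p_\nu$ and $q_\nu$ converge to $p^*$ from every starting point.
\end{theorem}
\begin{proof}
(i) If $p^*$ exists, it agrees with $p^S$ on $S$, and we take $v=\ind_Tp^*$. Conversely, given $v$, apply Lemma \ref{le:mixed} on the cells of $T$, with $q=v$ and with the restrictions of $W$ and $\ell$. Extend the solution $p^T$ by zero and put $p^*=p^S+p^T$. Then $p^*$ has total 1 and mean parameters $\mu$. Also $\log p^*-\ell\in\ind_SE+\ind_TW\subseteq U$, so that $C\log p^*=\lambda$.

(ii) We may take $\ell=\log p^*$. We claim that
\begin{equation}\label{eq:L}
q_{\nu+1}=\ind_Sp^*+\ind_Tp_\nu .
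\end{equation}
Call the right hand side $q$. As $\log(p_\nu/p^*)\in U+W$, (\ref{eq:incl}) gives $\log(q/p^*)=\ind_T\log(p_\nu/p^*)\in U$. For $u\in U$ we have $\langle q-p_\nu,u\rangle=\langle p^*-p_\nu,\ind_Su\rangle=0$, because $\ind_Su\in W$. The claim follows by uniqueness.

The rest follows the argument of \citet{Csi75} for iterated projections. Let $\KL(p,q)=\langle p,\log(p/q)\rangle$. Since $p^*-p_\nu\perp\log(p_\nu/q_\nu)$,
\[
\KL(p^*,q_\nu)=\KL(p^*,p_\nu)+\KL(p_\nu,q_\nu).
\]
By (\ref{eq:L}) and the inequality $\log z\ge 1-1/z$,
\[
\KL(p^*,p_\nu)-\KL(p^*,q_{\nu+1})=\sum_Sp^*\log(p^*/p_\nu)\ge\langle p^*-p_\nu,\ind_S\rangle=0 .
\]
Hence $\sum_\nu\KL(p_\nu,q_\nu)<\infty$, and both sequences stay in $\{q:\KL(p^*,q)\le\KL(p^*,q_0)\}$, a compact subset of the open simplex. Every limit point of $(p_\nu,q_\nu)$ is therefore of the form $(p,p)$, where $p$ has parameters $(\mu,\lambda)$. By Theorem \ref{th:main}, $p=p^*$.
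\end{proof}

\section{Smooth and singular context specific models}

\subsection{A sufficient condition}

The following proof uses the marginal by marginal induction of \citet{BR02}.

\begin{theorem}\label{th:list}
Suppose that each $T_k$ is identifying with respect to $M_1,\dots,M_{k-1}$. Then $(\theta_{S_1},\dots,\theta_{S_n})$ is a subvector of a smooth parameterization of the joint distribution. In particular, the model is smooth, with codimension
\[
\sum_{k=1}^n|S_k|\,(|\cg X_{a_k}|-1)(|\cg X_{b_k}|-1).
\]
\end{theorem}
\begin{proof}
Insert $a_k\cup c_k$ and $b_k\cup c_k$ just before each $M_k$, and append $\{1,\dots,d\}$ to the list. In the extended list, the elements of $\cg P(M_k)$ contained in an earlier marginal are exactly those of the family $\cg R\cup\cg I$ of (\ref{eq:new}). Attach to $M_k$ its vector $\lambda$. Attach to each added marginal the log-linear parameters of the interactions, if any, which appear there for the first time.

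By Theorem \ref{th:main} or Lemma \ref{le:mixed}, the parameters attached to a marginal, together with the mean parameters supplied by earlier marginals, form a smooth parameterization of that marginal. By induction, two distributions with the same attached parameters agree on every marginal of the list. Likewise, a direction in which all these parameters have derivative zero has all these marginals equal to zero. The mapping is thus an injective immersion. Each marginal carries as many parameters as there are columns in the blocks $G_t$ of its new interactions, so their total number is the dimension of the simplex. The inverse function theorem completes the proof.
\end{proof}

By Lemma \ref{le:ident}(ii), the hypothesis can be met for any list of marginals by omitting $T_0$ at each step.

\subsection{Necessity of the condition}\label{sec:nec}

A rank deficient jacobian does not by itself make a model singular, because some constraints may be redundant. To obtain a converse we use second order terms. Let $n\ge2$, and let $a,b,c,T,\cg A,\cg V$ refer to the last statement. For a product distribution $\pi$, let $N_k(\pi)$ be the space of functions of $x_{M_k}$ which vanish on $T_k$, and whose $\pi$-averages over $x_{a_k}$ alone and over $x_{b_k}$ alone are both identically zero.

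\begin{lemma}\label{le:sing}
Suppose that $c$ is not contained in any of $M_1,\dots,M_{n-1}$. Let $\pi$ be a product distribution, let $\alpha(x_a)$ and $\beta(x_b)$ be non-zero with mean zero under $\pi$, and let $\varphi(x_c)$ vanish on $T$. Suppose that $\alpha\beta\varphi\in\sum_{k<n}N_k(\pi)$ and that
\begin{equation}\label{eq:box}
\sum_{y\in B}\varphi(y)/\pi_c(y)\ne0
\end{equation}
for some $B\subseteq\cg X_c$ which is a Cartesian product of two-element sets. Then the model is singular at $\pi$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The next theorem assumes that the interactions in conflict have actually been constrained by the earlier statements, in one of two senses.
\begin{itemize}
\item[(C1)] The earlier statements are unrestricted and $\cg A\cap\cg V\subseteq\bigcup_{k<n}\cg A_k$.
\item[(C2)] The earlier statements have $a_k=a$ and $b_k=b$, and every element of every $\Phi_{ij}$ is a linear combination of the indicators $\ind\{x_{c_k}=y\}$, with $y\in S_k$ and $k<n$.
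\end{itemize}

\begin{theorem}\label{th:nec}
Suppose that $c$ is not contained in any earlier marginal.
\begin{itemize}
\item[(i)] Under (C1) or (C2), if $T$ is not identifying, the model is singular at some product distribution. Hence, when $T_1,\dots,T_{n-1}$ are identifying, the model is smooth if and only if $T$ is identifying.
\item[(ii)] If all the statements are unrestricted and $\cg A\cap\cg A_k\ne\emptyset$ for some $k<n$, the model is singular at some product distribution.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\varphi\in\Phi_{ij}$ vanish on $T$, with $\varphi(y^*)\ne0$, and choose $B$ containing $y^*$. Take a product distribution under which, for each $l\in c$, the category $y_l^*$ has probability $\tau$ and the other categories are equally likely. The sum in (\ref{eq:box}) equals $\varphi(y^*)\tau^{-|c|}+O(\tau^{1-|c|})$, so it is not zero for small $\tau$. Fix such a $\tau$, and let $\alpha=\chi_i(x_i)$ and $\beta=\chi_j(x_j)$ be non-zero with mean zero.

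Under (C2), the function $\alpha\beta\varphi$ is a combination of the functions $\chi_i\chi_j\ind\{x_{c_k}=y\}$, $y\in S_k$, which belong to $N_k(\pi)$. Under (C1), expand $\varphi$ into a constant and products of centred functions of single variables. Then $\alpha\beta\varphi$ becomes a combination of products $\prod_{l\in t}\chi_l(x_l)$ of centred functions, with $t\in\cg A\cap\cg V$. Such a product belongs to $N_k(\pi)$ when $t\in\cg A_k$. In both cases Lemma \ref{le:sing} applies. The second assertion follows from Theorem \ref{th:list}.

(ii) Take $t\in\cg A\cap\cg A_k$, and choose $\pi$ and $B$ as above with $y^*=0$. Put $\chi_l=\ind\{x_l=0\}-\pi_l(0)$, and let $\alpha$, $\beta$ and $\varphi$ be the products of the $\chi_l$ over $t\cap a$, $t\cap b$ and $t\cap c$. Then $\alpha\beta\varphi\in N_k(\pi)$. Since $|\varphi|\le1$ and $\varphi(0)\to1$ as $\tau\to0$, condition (\ref{eq:box}) again holds for small $\tau$.
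\end{proof}

The assumption on $c$ cannot be dropped: $1\ci2\mid3$ followed by $1\ci(2,4)\mid3$ is an ordinary log-linear model.

\begin{example}
Condition (C1) holds in Examples \ref{ex:a} and \ref{ex:b}, and (C2) holds in Examples \ref{ex:c} and \ref{ex:d}. In all four the earlier sets $T_k$ are identifying, so Theorem \ref{th:nec}(i) determines all the smooth choices.

Example \ref{ex:a} is smooth exactly when each value of $x_3$ occurs in an omitted context, and Example \ref{ex:b} exactly when each value of $x_4$ does.

In Example \ref{ex:c}, $\Phi_{12}$ consists of the functions which are additive in $x_4$ and $x_5$ for each $x_3$. By the connectedness criterion for two-way designs, the model is smooth exactly when, for each $x_3$, the omitted pairs $(x_4,x_5)$ are the edges of a connected bipartite graph on all the categories of $X_4$ and $X_5$. The largest number of retained contexts is thus $(r_3+1)r_4r_5$, against $r_3+1$ in CF.

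In Example \ref{ex:d}, Lemma \ref{le:ident}(ii) shows that the smallest number of omitted contexts is $1+\sum_{l\ge3}r_l$. A valid replacement, instead, cannot have $\cg I=\cg A\cap\cg V$. Indeed, if $12\cup h$ were the partner of $12$ and $l\in h$, then $\cg G=\{12l\}$ would violate Definition \ref{def:valid}(b). So $12$ or some $12l$ belongs to $\cg R$ and is left unconstrained, which loses all the contexts with $y_l\ne0$. With ten binary conditioning variables, we retain 1013 of the 1024 contexts, while a valid replacement retains at most 512.
\end{example}

When neither (C1) nor (C2) holds, a smaller set $T$ may suffice.

\begin{example}[CF, Example 4]
Let $1\ci(2,4)$ be followed by $2\ci4\mid(1,3)$, the model whose binary version was shown to be singular by \citet{Drton09}. Here $T$ is identifying when every value of $x_1$ occurs in it. We show that the model is smooth if and only if at most one value of $x_1$ is missing from $T$.

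Suppose that two values $i$ and $i'$ are missing. Take a product distribution with $\pi_1(i)\ne\pi_1(i')$, and put
\[
\varphi=\ind\{x_1=i\}/\pi_1(i)-\ind\{x_1=i'\}/\pi_1(i'),\qquad B=\{i,i'\}\times\{0,1\}.
\]
As $\varphi$ has mean zero, $\chi_2\chi_4\varphi\in N_1(\pi)$ for centred $\chi_2$ and $\chi_4$. The sum in (\ref{eq:box}) is a positive multiple of $\pi_1(i)^{-2}-\pi_1(i')^{-2}$, so the model is singular.

Conversely, a linear dependence at $p$ between the differentials of the two sets of log-odds ratios gives $g/p_{124}=g'/p$. Here $g$ is an $\cg X_1\times\cg X_{24}$ table with zero row and column sums, and $g'$ vanishes on $T$. If at most one value of $x_1$ is missing from $T$, then $g$ has at most one non-zero row, so $g=0$ and $g'=0$. The constraints thus have full rank everywhere. In the binary case, any three of the four contexts can be retained.
\end{example}

\section{The conjecture on valid replacements}

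We return to the construction of Section \ref{sec:valid}, with a valid replacement at each step of the list. Two models can be attached to it.
\begin{itemize}
\item The \emph{context specific model}, described in Section 4 of CF, imposes each independence in contexts where no parameter of $\cg H$ or $\cg A\cap\cg R$ is involved. That is, all the columns of $G_{\cg H}$ and $G_{\cg A\cap\cg R}$ vanish on $S$.
\item The \emph{fully constrained model} sets to zero, at each step, all the log-linear parameters of $\cg A$ whose columns are not in $G_{\cg H}$ or $G_{\cg R}$.
\end{itemize}
Since $\theta(x_a,x_b\mid y)$ is the value of $G_{\cg A}\eta_{\cg A}$ at the cell $(x_a,x_b,y)$, the second model is contained in the first.

\subsection{Cases where the conjecture holds}

\begin{theorem}\label{th:true}
Suppose that a valid replacement is used at each step.
\begin{itemize}
\item[(i)] The context specific model is smooth.
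\item[(ii)] At a step where $\cg V$ has at most one maximal element, $Q$ is non singular at every distribution and $\xi$ is a smooth parameterization.
\item[(iii)] The fully constrained model is smooth if each step either is as in (ii), or has $\cg I=\cg A\cap\cg V$ with the same $h\subseteq c$ and the same $z_h$ for all $t\in\cg I$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix a step and a product distribution $\pi$. By Theorem 2 of CF and Lemma \ref{le:sign}(i), the jacobian of $(\mu_{\cg V},\lambda)$ is non singular at $\pi$. By the choice of $S$, the vector $\theta_S$ is a linear function of $\lambda$. This linear function is onto, because the contrasts which define $\theta_S$ are linearly independent. So condition (iv) of Theorem \ref{th:equiv} holds, and $T$ is identifying. As this is true at every step, Theorem \ref{th:list} applies.

(ii) The case $\cg V=\emptyset$ is covered by Lemma \ref{le:mixed}, so let $\cg V=\cg P(m)$. Definition \ref{def:valid}(a) forces $h\cap m=\emptyset$ for every partner. Thus each $u\in U$ can be written as
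\[
u(x)=\sum_{t\subseteq m}\sum_{z_t}\gamma_t(z_t)\,\ind\{x_t=z_t\}\,v_t(x_{M\setminus m}),
\]
where $z_t$ has no zero entry, $v_t=\ind\{x_h=z_h\}$ for $t\in\cg I$, and $v_t=1$ otherwise. If $u\ne0$, choose a minimal $t$, possibly empty, with some $\gamma_t(z_t)\ne0$. On the cells with $x_t=z_t$ and $x_{m\setminus t}=0$ we have $u=\gamma_t(z_t)v_t$. For any positive $w$, the sum of $wu$ over these cells is therefore not zero. Their indicator belongs to $W$, so $wu$ is not orthogonal to $W$. Lemma \ref{le:sign} gives both assertions.

(iii) At a step of the second kind, $G_{\cg H}$ has full column rank and is of the form (\ref{eq:new}) with $T=\{y_h=z_h\}$. Theorem \ref{th:main} applies, and its vector $\lambda$ can be taken to consist of the parameters to be constrained. Repeat the proof of Theorem \ref{th:list}, using (ii) and inserting no marginals at the steps of the first kind. The constrained parameters form a subvector of the resulting smooth parameterization.
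\end{proof}

\subsection{Two counterexamples}

Part (ii) of Theorem \ref{th:true} fails as soon as $\cg V$ has two maximal elements, and the fully constrained model may then be singular. In the next lemma $X_1$ and $X_2$ are binary, $c$ is the set of the other variables, and $\theta(y)=\theta(1,1\mid y)$.

\begin{lemma}\label{le:cone}
Let $C_1,\dots,C_m$ be non-empty subsets of $\cg X_c$, and let $U_0$ be spanned by functions $u_1,\dots,u_m$ on $\cg X_c$. Consider the model where $\theta\in U_0$ and $1\ci2$ given each event $\{X_c\in C_k\}$. Suppose that the polynomial
\[
\Delta(w)=\det\Bigl(\sum_{y\in C_k}w(y)u_l(y)\Bigr)_{k,l}
\]
is not identically zero, but vanishes at a distribution $w$ on $\cg X_c$. Then the model is singular at $p_w(x_1,x_2,y)=w(y)/4$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Start from the first two statements of Example \ref{ex:c}, with $X_1,X_2,X_3$ binary. The restriction of the second to $x_5\ne1$ is itself the fully constrained model of the valid replacement with $\cg I=\{12,123\}$, $h=5$ and $z_5=1$. At the third step take $a=1$, $b=2$, $\cg I=\{12,123\}$ and one of the following:
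\begin{itemize}
\item[(A)] $c=345$, where $X_4$ and $X_5$ have three categories, with $h=45$ and $z_h=(1,1)$;
\item[(B)] $c=3456$, where all the variables are binary, with $h=6$ and $z_h=1$.
\end{itemize}
Case (A) is the replacement proposed in Example 8 of CF.

\begin{theorem}\label{th:false}
In both cases the replacement is valid, but the fully constrained model has a singular point. The mapping $\xi$ is not one to one in any neighbourhood of that point.
\end{theorem}
\begin{proof}
The maximal elements of $\cg V$ are $1234$ and $1235$, so there are three families $\cg G$. In case (A) the sets $s(t,\cg G)$ are $t\cup4$ and $t\cup5$, which belong to $\cg R$, and $t$; the sum in Definition \ref{def:valid}(a) is $1$. In case (B) all three sets equal $t$ and the sum is $-1$. Both replacements are thus valid.

We have $\cg A\cap\cg R=\{124,125,1234,1235\}$. The constraints of the third step therefore say that $\theta$ belongs to the space $U_0$ of the functions
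\begin{equation}\label{eq:U0}
\alpha(x_3,x_4)+\beta(x_3,x_5)+\gamma(x_3)\ind\{x_h=z_h\},\qquad \alpha(x_3,0)=\beta(x_3,0)=0 .
\end{equation}
Its dimension is $m=2(r_4+r_5+1)$. The first two statements require $1\ci2$ given each of $m$ events $C_k$. The indicators of these events span the space $\Phi$ of functions which are additive in $x_4$ and $x_5$ for each $x_3$. Hence $\Delta(w)=0$ if and only if $wu\perp\Phi$ for some non-zero $u\in U_0$.

Let $w$ be uniform and let $u\in U_0$ be orthogonal to $\Phi$. For each $x_3$, the function $u$ equals $\gamma(x_3)$ times the residual of $\ind\{x_h=z_h\}$ from its least squares fit by additive functions of $x_4$ and $x_5$. Where the other conditioning variables are all zero, $u$ vanishes by (\ref{eq:U0}), while the residual is $1/9$ in case (A) and $-1/2$ in case (B). So $\gamma=0$ and $u=0$, and $\Delta$ is not identically zero.

We now exhibit a zero of $\Delta$, with $u$ and $w$ not depending on $x_3$. In case (A), with rows indexed by $x_4$ and columns by $x_5$, take
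\[
u=\begin{pmatrix}0&2&-1\\2&-3&1\\-1&1&-2\end{pmatrix},\qquad
w\propto\begin{pmatrix}2&1&2\\1&2&4\\2&4&1\end{pmatrix},\qquad
wu\propto\begin{pmatrix}0&2&-2\\2&-6&4\\-2&4&-2\end{pmatrix}.
\]
This $u$ has the form (\ref{eq:U0}) with $\alpha=\beta=(0,2,-1)$ and $\gamma=-7$, and $wu$ has zero row and column sums.

In case (B), take $u=3x_6-x_4-x_5$. Give weight 5 to $(x_4,x_5,x_6)=(1,0,0)$, $(0,1,0)$ and $(1,1,1)$, and weight 1 to the other configurations. Before normalization, the sums of $wu$ over $x_6$ at $(x_4,x_5)=(0,0),(1,0),(0,1),(1,1)$ are $3,-3,-3,3$.

In both cases $wu\perp\Phi$, so Lemma \ref{le:cone} shows that the model is singular at $p_w$.

Finally, let $\rho(z)=z/\tanh z$, with $\rho(0)=1$. This function is smooth and even, and satisfies
\begin{equation}\label{eq:rho}
\rho(z)>|z|,\qquad \frac{\rho(z)+z}{\rho(z)-z}=e^{2z}.
\end{equation}
Let $p^{\pm}$ be the distributions proportional to $w\{\rho(\varepsilon u)\pm\varepsilon u\}$ where $x_1=x_2=1$, and to $w$ elsewhere. As $wu\perp\Phi$, they have the same normalizing constant and the same marginals on $1234$ and $1235$. By (\ref{eq:rho}), $\log(p^+/p^-)=2\varepsilon x_1x_2u\in U$. For $\varepsilon\ne0$, these are distinct distributions with the same $\xi$, and both tend to $p_w$ as $\varepsilon\to0$.
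\end{proof}

Theorems \ref{th:true} and \ref{th:false} decide the conjecture for both kinds of model. We do not classify all the valid replacements whose fully constrained model is smooth.

\section*{Appendix}
\subsection*{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{le:sign}]
(i) A tangent vector $\delta$ lies in the kernel of the jacobian at $p$ if and only if $\delta\perp W$ and $u=\delta/p\in U$. The elements $u\in U$ with $pu\perp\spn(\ind,G_{\cg R})$ are those of the form $(\Id-P)G_{\cg H}\gamma$, and they vanish only for $\gamma=0$. The remaining condition $G_{\cg I}\tr Du=0$ reads $Q\gamma=0$.

(ii) Taking $w=p$ shows that the jacobian is non singular everywhere. If $\xi(p)=\xi(q)$, then $p-q\perp W$ and $u=\log(p/q)\in U$. In each cell $p-q$ and $u$ have the same sign, so $p-q=wu$ for some positive $w$. Hence $u=0$. An injective local diffeomorphism is a diffeomorphism onto an open set.
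\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ident}]
(i) Every element of $\spn(G_{\cg A\cap\cg V})$ can be written uniquely as
\[
f=\sum_{t,z_t}\ind\{x_t=z_t\}\,\varphi_{t,z_t}(y),
\]
where $t\subseteq a\cup b$ meets both $a$ and $b$, and $z_t$ has no zero entry. The coefficient $\varphi_{t,z_t}$ ranges freely over the span of the functions of $y_s$, for $s\subseteq c$ with $t\cup s\in\cg V$. This span is contained in $\Phi_{ij}$ for any $i\in t\cap a$ and $j\in t\cap b$, and equals $\Phi_{ij}$ when $t=\{i,j\}$. The indicators are linearly independent on $\cg X_{a\cup b}$, so $f$ vanishes on $T$ if and only if all its coefficients do. The assertion follows.

(ii) A basis of $\Phi_{ij}$ is given by the indicators $\ind\{y_s=z_s\}$, where $s\subseteq c$ may be empty, $s\cup\{i,j\}\in\cg V$ and $z_s$ has no zero entry. For $\varphi\ne0$, take a non-zero coefficient with $s$ minimal. It equals the value of $\varphi$ at $(z_s,0_{c\setminus s})\in T_0$, so $T_0$ is identifying. If the non-zero spaces $\Phi_{ij}$ coincide, their common dimension is $|T_0|$, and restriction to fewer than $|T_0|$ points cannot be injective. If all the spaces are zero, $T_0$ is empty.
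\end{proof}

\begin{proof}[Proof of Lemma \ref{le:sing}]
Write $f_n=\alpha\beta\varphi=\sum_{k<n}f_k$ with $f_k\in N_k(\pi)$, and note that $f_n\in N_n(\pi)$. For a joint distribution $p$ in the model, put $\zeta_k=p_{M_k}/\pi_{M_k}-1$. In each context of $S_k$, $\log(1+\zeta_k)$ is the sum of a function of $x_{a_k}$ and a function of $x_{b_k}$. Hence $\Ex[f_k\log(1+\zeta_k)]=0$ for all $k\le n$. Moreover, $\Ex[f_k\zeta_k]$ is the mean of $f_k$ under $p$, so that $\Ex[f_n\zeta_n]=\sum_{k<n}\Ex[f_k\zeta_k]$. With $\psi(z)=z-\log(1+z)=z^2/2+O(z^3)$, every $p$ in the model therefore satisfies
\begin{equation}\label{eq:psi}
\Ex[f_n\psi(\zeta_n)]=\sum_{k<n}\Ex[f_k\psi(\zeta_k)].
\end{equation}

Let $\sigma(y)=\prod_{l\in c}\sigma_l(y_l)$, where $\sigma_l$ takes the values $1$ and $-1$ on the two elements of the $l$th factor of $B$, and $0$ elsewhere. Put $g_1=\alpha\sigma/\pi_c$ and $g_2=\beta\sigma/\pi_c$. The functions $\pi g_1$ and $\pi g_2$ sum to zero over any variable in $c$, so they have zero marginals on $M_1,\dots,M_{n-1}$. For small $\varepsilon$, the distributions $\pi(1+\varepsilon g_1)$ and $\pi(1+\varepsilon g_2)$ thus satisfy the earlier statements. They also satisfy the last one, because $X_b$ in the first case, and $X_a$ in the second, is independent of all the other variables.

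If the model were a $C^1$ submanifold near $\pi$, its tangent space would contain $\pi g_1$ and $\pi g_2$. The model would then contain a curve through $\pi$ with derivative $\pi(g_1+g_2)$. Along this curve, $\zeta_k=o(\varepsilon)$ for $k<n$ and $\zeta_n=\varepsilon(g_1+g_2)+o(\varepsilon)$. Dividing (\ref{eq:psi}) by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\Ex[f_n(g_1+g_2)^2]=0$. However, $\Ex[f_ng_1^2]=\Ex[f_ng_2^2]=0$, since $\beta$ and $\alpha$ have mean zero, whereas
\[
\Ex[f_ng_1g_2]=\Ex[\alpha^2]\,\Ex[\beta^2]\sum_{y\in B}\varphi(y)/\pi_c(y)\ne0 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cone}]
Let $N=|\cg X_c|$. As $\Delta$ is not identically zero, the $u_l$ are linearly independent. By Lemma \ref{le:mixed}, we may use as coordinates $\theta$ and the $3N-1$ mean parameters of the marginals $1\cup c$ and $2\cup c$. After substituting $\theta=\sum_l\gamma_lu_l$, the model is given by the $m$ equations
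\[
\Pr(X_1=X_2=1,\,X_c\in C_k)=\frac{\Pr(X_1=1,\,X_c\in C_k)\Pr(X_2=1,\,X_c\in C_k)}{\Pr(X_c\in C_k)},
\]
whose right hand sides depend on the mean parameters only. With these held fixed,
\[
\frac{\partial p(1,1,y)}{\partial\theta(y)}=\Bigl\{\sum_{x_1,x_2}1/p(x_1,x_2,y)\Bigr\}^{-1}.
\]
For any distribution $w'$ on $\cg X_c$, the point $p_{w'}$ lies in the model and this derivative equals $w'(y)/16$ there. The jacobian of the equations with respect to $\gamma$ thus has determinant $16^{-m}\Delta(w')$. When $\Delta(w')\ne0$, the model is a manifold of dimension $3N-1$ near $p_{w'}$. Such points accumulate at $p_w$. If the model were a $C^1$ submanifold near $p_w$, its dimension there would therefore be $3N-1$.

Put $s_1=2x_1-1$ and $s_2=2x_2-1$. The model contains short segments through $p_w$ in the directions $s_1\varphi(y)$ and $s_2\varphi(y)$, for every $\varphi$, and in the directions $\varphi(y)$ with $\sum_y\varphi(y)=0$. Indeed, along each of them one of $X_1,X_2$ is independent of all the other variables. These directions span a space of dimension $3N-1$.

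Since $\Delta(w)=0$, there is a non-zero $u\in U_0$ with $\sum_{C_k}wu=0$ for all $k$. With $\rho$ as in (\ref{eq:rho}), consider the curve
\[
p^{(\varepsilon)}\propto w\,\{\rho(\varepsilon u)+\varepsilon s_1s_2u\}.
\]
It has $\theta=4\varepsilon u\in U_0$, and $(X_1,X_2)$ is uniform given each event $\{X_c\in C_k\}$, so it lies in the model. It passes through $p_w$ with derivative $s_1s_2wu/4$, which is linearly independent of the previous directions. The tangent space would thus have dimension at least $3N$, a contradiction.
\end{proof}

\end{document}
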